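\documentclass[english,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remrk}{Remark}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\qr}{\mathbb{Q}}
\newcommand{\pa}{\overline{\gamma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{A strong converse for intermittent control\\
of plants with many random weakly unstable modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-input linear plant whose control packets arrive independently with probability $\pa$ can be stabilized in mean square exactly when $\pa>1-M^{-2}$, where $M$ is the product of the moduli of its unstable eigenvalues. Censi observed, for the Kalman filter, that a threshold of this kind depends on how the error is averaged and disappears for a logarithmic average. His objection also applies to the control of any fixed plant. This paper shows that the threshold becomes independent of the average for a class of random plants of high order. These plants have any fixed set of unstable eigenvalues, together with $n$ independent random pairs whose growth rates are of order $1/n$ and whose frequencies are spread over the whole circle. Above the threshold, the mean square of the state in the minimum-energy norm can be kept of order $n$. Below it, for a proportion of plants tending to one, every causal controller, linear or not, lets the response to an impulse diverge exponentially for $\exp(cn^{1/3})$ steps, except with probability $\exp(-cn^{1/3})$. The critical probabilities of all moments of order in $(0,2]$ converge to the same value, and the median and the logarithmic average have their transition there too. A dual statement holds for filters with a constant gain.
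\end{abstract}

\section{Introduction}

It has long been known that multiplicative noise can make the optimal value of a quadratic cost infinite~\cite{athans}. Packet loss is the most studied instance. For the Kalman filter with Bernoulli observations, Sinopoli \emph{et al.}~\cite{sinopoli} proved that the expected covariance is unbounded below a critical arrival probability, whose value was later determined in~\cite{mo,park}. When the lossy link is between the controller and a single actuator, the mean-square threshold is
\begin{equation}
\pa=1-M^{-2},\label{eq:threshold}
\end{equation}
where the Mahler measure $M$ is the product of the moduli of the unstable eigenvalues~\cite{elia,schenato}. By duality, \eqref{eq:threshold} is also the threshold for single-output filters with a constant gain.

Censi~\cite{censi} asked whether such a threshold marks any change in the behavior of the system. He showed that, for a scalar plant with pole $a$, the mean squared error is bounded above $1-a^{-2}$, while the mean absolute error is bounded above $1-|a|^{-1}$. He also showed that the Riemannian mean for the Fisher metric, which is a logarithmic average, exists for every positive arrival probability. Other work points in the same direction. The covariance converges in distribution on both sides of the threshold~\cite{kar}. For scalar plants with random actuation gains, Ranade and Sahai~\cite{ranade} found a separate limit for each moment, and their strong converse holds at the logarithmic limit. For vector plants, the sharp results known to us concern the second moment~\cite{elia,schenato,arya}. An unbounded second moment may be caused by very rare trajectories, so these results leave open whether some controller, perhaps a nonlinear one, behaves well with high probability below~\eqref{eq:threshold}.

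This paper shows that no controller does, if the plant has many weakly unstable modes in random position. The spectrum consists of an arbitrary fixed part and $n$ independent pairs $\exp(h_i/n\pm\mathrm{i}\phi_i)$, where $(h_i,\phi_i)$ has a density bounded above and below on $(0,H)\times(0,\pi)$. Below~\eqref{eq:threshold}, for most such plants, nearly all trajectories diverge for $\exp(cn^{1/3})$ steps, even if the controller knows the plant, the state and all past losses (Theorem~\ref{thm:main}). Under persistent input noise, the best achievable typical size of the state jumps at~\eqref{eq:threshold} from $O(\sqrt n)$ to at least $\exp(\exp(c'n^{1/3}))$. This is a strong converse in the sense of information theory, with the order of the plant in the role of the block length. It applies to control and to constant-gain filtering. It does not apply to the optimal filter, and it leaves the results of~\cite{censi} intact.

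Section~\ref{sec:example} sets up the problem and shows by an example that high order alone does not suffice. Section~\ref{sec:cond} proves a converse under two deterministic conditions on the plant. Section~\ref{sec:random} verifies these conditions for random plants and derives the main results. Two ideas are borrowed. Conditioning on success and bounding the relative entropy of the conditioned law is a standard route to strong converses~\cite{marton,tyagi}. Our second condition is a weighted form of the null space property of compressed sensing~\cite{cohen}, and we verify it by random sampling of sparse polynomials, in the spirit of~\cite{candes,rauhut}.

\paragraph*{\textmd{Notation}}
Matrices and sequences are real, and $A^*$ is the transpose of $A$. Sequences are indexed by $j\geq0$, and $\|a\|_2$ is the norm of $\ell^2$. For $a\in\ell^2$ and $y\geq0$, let $\hat a(z)=\sum_ja_jz^j$ and $[a]_y^2=\sum_ja_j^2e^{-2yj}$. By Parseval's identity and conjugate symmetry, $[a]_y^2$ is the average of $|\hat a(e^{-y+\mathrm{i}\phi})|^2$ over $\phi\in(0,\pi)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

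\section{Motivating example\label{sec:example}}

Consider the system
\begin{equation}
x_{t+1}=Ax_t+b\,(\gamma_tu_t+w_t),\qquad x_t\in\mathbb{R}^d,\quad u_t\in\mathbb{R},\label{eq:plant}
\end{equation}
with deterministic $x_0$. The pair $(A,b)$ is controllable, all eigenvalues of $A$ have modulus greater than one, and $M=|\det A|$. Further stable modes would not affect the lower bounds below. The arrivals $\gamma_t\in\{0,1\}$ are independent, with $\pr(\gamma_t=1)=\pa\in(0,1)$, and $p=1-\pa$ is the loss probability. We say \emph{without noise} when $w_t=0$, and \emph{with noise} when the $w_t$ are independent standard Gaussians, independent of the arrivals. A \emph{controller} chooses $u_t$ as any measurable function of $x_0,\dots,x_t$, of $\gamma_0,\dots,\gamma_{t-1}$, and of an independent random seed. It may depend on the plant.

To compare plants of different orders we need a norm that does not depend on coordinates. Define
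\[
La=\sum_{j\geq0}a_jA^{-j-1}b\quad(a\in\ell^2),\qquad\|x\|=\min\{\|a\|_2:La=x\}.
\]
Without noise, a sequence $a\in\ell^2$ of applied inputs $a_t=\gamma_tu_t$ gives $x_t\to0$ if and only if $La=-x_0$. Thus $\|x\|^2$ is the least energy that brings $x$ to rest over a perfect link. The Gramian $Y=LL^*$ satisfies $AYA^*=Y+bb^*$. We always use coordinates in which $Y=I$. Then $\|\cdot\|$ is the Euclidean norm and
\begin{equation}
AA^*=I+bb^*,\qquad\|b\|^2=M^2-1,\qquad\|A\|=M,\qquad\|A^{-1}\|\leq1.\label{eq:normal}
\end{equation}

The first part of the next proposition is the classical sufficient condition~\cite{elia}, with an explicit constant. The other two carry the observations of~\cite{censi} over to~\eqref{eq:plant}.

\begin{prop}\label{pro:example}
Consider \eqref{eq:plant} with noise and $x_0=0$.
\begin{enumerate}
\item If $pM^2<1$, a linear feedback gives $\ex\{x_tx_t^*\}\leq\sigma I$ for all $t$, where $\sigma=\pa M^2/(1-pM^2)$. In particular, $\ex\|x_t\|^2\leq\sigma d$.
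\item Suppose that $A$ has characteristic polynomial $z^d-M$, and let $q\in(0,2]$. Some controller keeps $\ex\|x_t\|^q$ bounded if and only if $\pa>1-M^{-q}$. The bound can then be taken proportional to $d$.
\item For every plant and every $\pa>0$, some linear feedback keeps a moment of positive order bounded. Without noise, the same feedback brings any state to zero in expected time at most $d\,\pa^{-d}$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
1) Let $F=(A^*)^{-1}$ and $u_t=-b^*Fx_t/\pa$. By \eqref{eq:normal}, $A-bb^*F=F$ and $FF^*=I-bb^*/M^2$. The second moment of the state evolves by the order-preserving map
\[
\Sigma\mapsto F\Sigma F^*+bb^*\bigl(1+(p/\pa)\,b^*F\Sigma F^*b\bigr),
\]
and $\sigma I$ is a fixed point of this map.

2) Up to a scale factor that depends only on $M$, the plant is a circular register with $d$ cells. Once every $d$ steps, the content $y$ of a cell is replaced by $My+\gamma_tu_t+w_t$. The last updates of a cell consist of one arrival followed by exactly $j$ losses with probability $\pa p^j$. On this event, under any controller, the content has an independent Gaussian summand with standard deviation of order $M^j$. If $u_t=-My$, it is equal to that summand. Hence the $q$-th moment can be kept bounded exactly when $\sum_j(pM^q)^j$ converges. Summing over the cells gives the last claim.

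3) Let $u_t=Kx_t$ with $(A+bK)^d=0$. The product $\Phi$ of $d$ consecutive closed-loop matrices takes finitely many values and vanishes with probability at least $\pa^d$. This gives the bound on the expected time. It also gives $\ex\|\Phi\|^q<1$ for small $q\in(0,1)$, and then $\ex\|x_{t+d}\|^q\leq\ex\|\Phi\|^q\,\ex\|x_t\|^q+C$.
\end{IEEEproof}

By part 3, a logarithmic average has no critical probability for any fixed plant. By part 2, each moment can retain its own threshold at arbitrarily high order. The circular register has a special feature, however: an impulse at time $0$ is cancelled by a single impulse at time $d$, so a lost command can be retried. The next section treats plants for which an input cannot be cancelled by a few others.

\section{Conditioning on success\label{sec:cond}}

In this section there is no noise. By conditioning on the seed, we may assume that $u_t$ is measurable with respect to the $\sigma$-field $\F_t$ generated by $\gamma_0,\dots,\gamma_{t-1}$.

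\subsection{Two conditions on the plant}

Let $\Nul=\ker L$ be the space of inputs that take the plant from rest to rest. Because $A$ is invertible, deleting leading zeros from an element of $\Nul$ gives another element of $\Nul$. Fix $B\geq1$, $\alpha\in(0,1]$, and integers $k\geq2$ and $T\geq1$. Throughout this section we assume $M\leq B$ and the following two conditions.

\begin{itemize}
\item[(C1)] There is a sequence $\psi$ orthogonal to $\Nul$, with $\psi_0=1$ and $\sum_j\psi_j^2e^{8\alpha j}\leq B$, such that
\[
p\geq p_*+1/B,\qquad\text{where }p_*=1-\|\psi\|_2^{-2}.
\]
\item[(C2)] For every $a\in\Nul$ and every $S\subset\{0,\dots,T\}$ with $|S|\leq8k$,
\[
\sum_{j\geq0}a_j^2e^{-6\alpha j}\leq B\sum_{j\notin S}a_j^2e^{-2\alpha j}.
\]
\end{itemize}

Condition (C1) says that the link is below the mean-square threshold, with a certificate $\psi$ that decays on the time scale $1/\alpha$. Condition (C2) says that no element of $\Nul$ is carried by a few entries. In this section $c$ and $C$ depend only on $B$.

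For $a\in\ell^2$ and $\theta>0$, define the truncated energy
\[
\En_a(\theta)=\sum_{j<T}\min\{a_j^2/\theta^2,1\}+\sum_{j\geq T}a_j^2/\theta^2 .
\]
It is continuous and nonincreasing in $\theta$, and it satisfies $\En_a(\theta)\leq4\En_a(2\theta)$ and $\En_a(\theta)\leq\|a\|_2^2/\theta^2$. Define the \emph{level} of a state by
\[
\delta(x)=\inf\{\theta>0:\ \En_a(\theta)\leq k\text{ for some }a\text{ with }La=x\}.
\]
The level measures the part of $x$ that a few large inputs cannot remove. Clearly $\delta(-x)=\delta(x)\leq\|x\|$. If $\delta(x)>0$ and $La=\pm x$, then $\En_a(\delta(x))\geq k$ by continuity.

\begin{lemma}\label{lem:level}
For every state $x$ and every $u\in\mathbb{R}$,
\[
|u|\leq2\sqrt{Bk}\,\max\{\delta(x),\delta(x+ub)\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\theta$ exceed both levels. Choose $a,a'$ with $La=x$, $La'=x+ub$ and $\En_a(\theta),\En_{a'}(\theta)\leq k$. The sequence $(-u,a'_0-a_0,a'_1-a_1,\dots)$ lies in $\Nul$. Let $S$ consist of $0$ and of the indices $j+1$ with $j<T$ and $\max\{|a_j|,|a'_j|\}>\theta$. Then $|S|\leq2k+1$, and (C2) gives $u^2\leq4Bk\theta^2$.
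\end{IEEEproof}

\subsection{Success at a fixed scale}

Fix an initial state, a controller, and a time $\tau\leq T$. The \emph{completed input} $a$ consists of $a_t=\gamma_tu_t$ for $t<\tau$, followed by the input of least energy that brings $x_\tau$ to rest. For every arrival pattern,
\begin{equation}
La=-x_0,\qquad\sum_{t\geq\tau}a_t^2=\|x_\tau\|^2.\label{eq:completed}
\end{equation}

\begin{lemma}\label{lem:scale}
For every $\theta>0$, the event
\[
E=\{\|x_\tau\|\leq\theta,\ \ k\leq\En_a(\theta)\leq4k\}
\]
has probability at most $Ce^{-ck}$.
\end{lemma}

\begin{IEEEproof}
By rescaling, assume $\theta=1$. Assume also $\pr(E)>0$, and let $\qr=\pr(\,\cdot\mid E)$, a measure on the finite set $\{0,1\}^\tau$. \emph{All expectations in this proof are taken under $\qr$}, and we set $\F_t=\F_\tau$ for $t>\tau$. On $E$ we have
\begin{equation}
\sum_{t\geq\tau}a_t^2\leq1,\qquad k\leq\sum_{t\geq0}\min\{a_t^2,1\}\leq4k.\label{eq:onE}
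\end{equation}

For $t<\tau$, let $p_t=\qr(\gamma_t=0\mid\F_t)$. Call $t$ \emph{biased} if $p_t<p_*+1/(2B)$, and let $\beta$ be the expected number of biased times. The relative entropy of $\qr$ with respect to $\pr$ equals $\log(1/\pr(E))$. The chain rule and Pinsker's inequality give
\[
\log\frac1{\pr(E)}\geq2\sum_{t<\tau}\ex(p_t-p)^2\geq\frac{\beta}{2B^2}.
\]
It therefore suffices to find an integer $J$, depending only on $B$, for which the inequality
\begin{equation}
4^J(\beta+1)\leq k/J\label{eq:absurd}
\end{equation}
is impossible. Suppose that \eqref{eq:absurd} holds. No constant below depends on $J$.

\emph{Step 1: the input has small conditional variance.} Divide time into blocks of length $N=\lceil1/\alpha\rceil$. The index $s$ will run over the starting times $0,N,2N,\dots$ that are less than $\tau$. For every $i$,
\begin{equation}
\sum_{s\leq i}e^{-2\alpha(i-s)}\leq2.\label{eq:overlap}
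\end{equation}
Let $a^s$ be a copy of $a$ obtained by keeping the arrivals before $s$ and drawing the others afresh from $\qr(\,\cdot\mid\F_s)$. By \eqref{eq:completed}, the sequence $(a_{s+j}-a^s_{s+j})_{j\geq0}$ lies in $\Nul$. By \eqref{eq:onE}, at most $8k$ indices $j$ have $\max\{|a_{s+j}|,|a^s_{s+j}|\}>1$, and all of them are less than $T$. Apply (C2) with this set, take expectations, and sum over $s$. Using \eqref{eq:onE} and \eqref{eq:overlap},
\begin{equation}
\sum_{s,j}e^{-6\alpha j}\,\ex(a_{s+j}-a^s_{s+j})^2\leq4B\sum_{s,j}e^{-2\alpha j}\,\ex\min\{a_{s+j}^2,1\}\leq32Bk.\label{eq:variance}
\end{equation}
If $t<\tau$ lies in the block that starts at $s$, then $\alpha(t-s)\leq1$ and
\[
\tfrac12\,\ex(a_t-a_t^s)^2=\ex\operatorname{Var}(a_t\mid\F_s)\geq\ex\operatorname{Var}(a_t\mid\F_t)=\ex\{p_t(1-p_t)u_t^2\}=\ex\{p_ta_t^2\}.
\]
At unbiased times $p_t\geq1/(2B)$. Hence
\begin{equation}
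\ex\sum_{t<\tau\text{ unbiased}}a_t^2\leq Ck.\label{eq:unbiased}
\end{equation}

\emph{Step 2: choice of a cutoff.} Let $\nu(\lambda)$ be the expected number of indices $t$ with $|a_t|>\lambda$. For every real $y$ we have $\sum_{l\geq1}4^l\mathbf 1\{|y|>2^l\}\leq\frac43y^2$. Use this at the unbiased times, and the bound $\sum_{l\leq J}4^l\leq\frac434^J$ at the biased times. By \eqref{eq:absurd} and \eqref{eq:unbiased}, $\sum_{l=1}^J4^l\nu(2^l)\leq Ck$. So there is a number $\lambda\in[2,2^J]$ with
\begin{equation}
\lambda^2\nu(\lambda)\leq Ck/J.\label{eq:cutoff}
\end{equation}
Write $a=f+g$, where $f_t=a_t\mathbf 1\{|a_t|\leq\lambda\}$, and likewise $a^s=f^s+g^s$. For $t<\tau$ we have $f_t=\gamma_tu_t\mathbf 1\{|u_t|\leq\lambda\}$. Put
\[
m_t=f_t-\ex\{f_t\mid\F_t\},\qquad W=\sum_t\ex f_t^2,\qquad V=\sum_t\ex m_t^2=\sum_{t<\tau}\ex\{p_tf_t^2\}.
\]
The $m_t$ are martingale differences, $|m_t|\leq\lambda$, and $m_t=0$ for $t\geq\tau$.

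The biased times and the times $t\geq\tau$ contribute at most $\lambda^2\beta+1\leq k/J$ to $W$. With \eqref{eq:unbiased}, this gives $W\leq Ck$. It also gives $V\geq(p_*+1/(2B))(W-k/J)$. By \eqref{eq:onE}, $W\geq k-\nu(\lambda)$. For $J$ large we conclude that
\begin{equation}
k/2\leq W\leq Ck,\qquad p'W\leq V\leq W,\qquad\text{where }p'=p_*+1/(4B).\label{eq:VW}
\end{equation}

\emph{Step 3: the small inputs cannot cancel their own fluctuations.} Let $t<\tau$. By \eqref{eq:completed}, the sequence
\[
\bigl(\ex\{a_{t+j}\mid\F_{t+1}\}-\ex\{a_{t+j}\mid\F_t\}\bigr)_{j\geq0}
\]
lies in $\Nul$, so it is orthogonal to $\psi$. Its entry of index $0$ equals $m_t$ if $|u_t|\leq\lambda$, and otherwise $m_t=0$. Multiplying the orthogonality relation by $m_t$ and taking expectations gives
\[
\ex m_t^2+\sum_{j\geq1}\psi_j\,\ex\{m_ta_{t+j}\}=0.
\]
Define $\eta_i=\sum_{t<i}\psi_{i-t}m_t$, which is $\F_i$-measurable. Summing over $t$,
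\begin{equation}
V=-\sum_i\ex\{f_i\eta_i\}-\sum_i\ex\{g_i\eta_i\}.\label{eq:identity}
\end{equation}
By orthogonality of martingale differences,
\[
\sum_i\ex\eta_i^2=(\|\psi\|_2^2-1)V=\frac{p_*}{1-p_*}V.
\]
In the first sum of \eqref{eq:identity} we may replace $f_i$ by $f_i-m_i$, and $\sum_i\ex(f_i-m_i)^2=W-V\leq V(1-p')/p'$. The Cauchy--Schwarz inequality gives
\[
\Bigl|\sum_i\ex\{f_i\eta_i\}\Bigr|\leq V\sqrt{\frac{p_*(1-p')}{p'(1-p_*)}}\leq V\sqrt{\frac{p_*}{p'}}\leq\Bigl(1-\frac1{8B}\Bigr)V.
\]
Since $V\geq k/(8B)$ by \eqref{eq:VW}, it follows that
\begin{equation}
\Bigl|\sum_i\ex\{g_i\eta_i\}\Bigr|\geq\frac{k}{64B^2}.\label{eq:lower}
\end{equation}

\emph{Step 4: the large inputs cannot make up the difference.} Write $\eta_i=\sum_s\eta_i^s$, where $\eta_i^s$ collects the terms with $t$ in the block that starts at $s$. Given $\F_s$, the variable $\eta_i^s$ has mean zero and is independent of $a^s$. Thus, with $D_{s,j}=g_{s+j}-g^s_{s+j}$,
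\[
\sum_i\ex\{g_i\eta_i\}=\sum_{s,j}\ex\{D_{s,j}\,\eta^s_{s+j}\}.
\]
By H\"older's inequality with exponents $2,4,4$, the absolute value of this sum is at most $I_1^{1/2}I_2^{1/4}I_3^{1/4}$, where
\[
I_1=\sum_{s,j}e^{-6\alpha j}\,\ex D_{s,j}^2,\qquad
I_2=\sum_{s,j}e^{16\alpha j}\,\ex(\eta^s_{s+j})^4,\qquad
I_3=\sum_{s,j}e^{-4\alpha j}\,\qr(D_{s,j}\neq0).
\]
Since $g=a-f$, the bounds \eqref{eq:overlap}, \eqref{eq:variance} and \eqref{eq:VW} give $I_1\leq Ck$. By \eqref{eq:overlap} and \eqref{eq:cutoff}, $I_3\leq4\nu(\lambda)\leq Ck/(J\lambda^2)$.

For $I_2$ we use Burkholder's inequality~\cite{burkholder}: martingale differences $X_t$ satisfy $\ex(\sum X_t)^4\leq C\,\ex(\sum X_t^2)^2$ with an absolute constant. Let $\chi_j=\psi_je^{4\alpha j}$, so that $\|\chi\|_2^2\leq B$. With $t<i$ running over the block that starts at $s$,
\[
e^{16\alpha(i-s)}\,\ex(\eta_i^s)^4\leq C\,\ex\Bigl(\sum_t\chi_{i-t}^2m_t^2\Bigr)^2\leq CB\lambda^2\sum_t\chi_{i-t}^2\,\ex m_t^2 .
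\]
Summing over $i$ and $s$ gives $I_2\leq C\lambda^2V\leq C\lambda^2k$.

The three bounds together give $|\sum_i\ex\{g_i\eta_i\}|\leq CkJ^{-1/4}$. This contradicts \eqref{eq:lower} when $J$ is large in terms of $B$.
\end{IEEEproof}

\subsection{Success at any scale}

The inputs are unbounded, so the controller may choose the scale $\theta$ as it goes. Lemma~\ref{lem:level} limits the number of scales that have to be considered.

\begin{prop}\label{pro:converse}
Assume $M\leq B$, (C1) and (C2). If $\delta(x_0)>0$ and $\|x_0\|\leq e^T\delta(x_0)$, then every controller satisfies
\[
\pr\bigl(\|x_t\|\leq\delta(x_0)\text{ for some }t\leq T\bigr)\leq CT^3e^{-ck},
\]
where $c$ and $C$ depend only on $B$.
\end{prop}

\begin{IEEEproof}
Suppose that $\|x_\tau\|\leq\delta(x_0)$ with $\tau\leq T$, and let $a$ be the completed input. Let $\delta_*=\max_{t\leq\tau}\delta(x_t)$, attained at $t_0$. For $t<\tau$, Lemma~\ref{lem:level} applied to $Ax_t$ and $x_{t+1}$ gives
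\[
|a_t|\leq2\sqrt{Bk}\,(B\|x_t\|+\delta_*).
\]
So both $|a_t|$ and $\|x_{t+1}\|+\delta_*$ are at most $Ck(\|x_t\|+\delta_*)$. As $\|x_0\|\leq e^T\delta_*$, we obtain $\|a\|_2\leq(Ck)^T\delta_*$.

Let $a'=(a_{t_0+j})_{j\geq0}$. This is the completed input of the process restarted at $t_0$. Since $La'=-x_{t_0}$, we have $\En_{a'}(\delta_*)\geq k$. Let $l\geq0$ be the largest integer with $\En_{a'}(2^l\delta_*)\geq k$. Then $l\leq CT\log k$, and for $\theta=2^l\delta(x_{t_0})$,
\[
\|x_\tau\|\leq\theta,\qquad k\leq\En_{a'}(\theta)\leq4k.
\]
For each fixed triple $(t_0,\tau,l)$, the number $\theta$ is $\F_{t_0}$-measurable. Lemma~\ref{lem:scale}, applied conditionally on $\F_{t_0}$ where $\theta>0$, bounds the probability of this event by $Ce^{-ck}$. There are at most $CT^3\log k$ triples, and the factor $\log k$ is absorbed by changing the constants.
\end{IEEEproof}

\section{Plants with many weakly unstable modes\label{sec:random}}

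\subsection{One critical probability for all the averages}

Fix a finite list of complex numbers of modulus greater than one, closed under conjugation and possibly empty. Let $M_0\geq1$ be the product of their moduli. Fix also $H>0$ and a probability density on $(0,H)\times(0,\pi)$ that is bounded above and below by positive constants. Draw $(h_1,\phi_1),\dots,(h_n,\phi_n)$ independently from this density.

The \emph{random plant} is the controllable pair $(A,b)$ whose eigenvalues are the fixed list together with
\[
\exp(h_i/n\pm\mathrm{i}\phi_i),\qquad i=1,\dots,n.
\]
It is unique up to a change of coordinates, and its order is $d=2n+O(1)$. Define
\[
M(r)=M_0\exp\bigl(2\,\ex\max\{h_1-r,0\}\bigr),\qquad\pa_*=1-M(0)^{-2}.
\]
The Mahler measure of the plant is at most $M_0e^{2H}$ and converges in probability to $M(0)$. Hence $\pa_*$ is the limit of the mean-square threshold~\eqref{eq:threshold}. If $\pa>\pa_*$, then Proposition~\ref{pro:example} gives $\ex\|x_t\|^2=O(n)$ from rest, with probability tending to one over the plant.

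\begin{thm}\label{thm:main}
Let $0<\pa<\pa_*$, and let $r\in(0,H)$ satisfy $(1-\pa)M(r)^2>1$, as all small $r$ do. There is $c>0$, independent of $n$, with the following property. Put $T=\lceil\exp(cn^{1/3})\rceil$. With probability tending to one as $n\to\infty$, the random plant is such that \emph{every} controller satisfies all of the following.
\begin{enumerate}
\item Without noise and with $x_0=b$,
\[
\pr\bigl(\|x_t\|\geq n^{-1}e^{rt/n}\text{ for all }t\leq T\bigr)\geq1-1/T.
\]
\item With noise and any $x_0$, in every interval of $T$ consecutive steps, the expected number of times at which $\|x_t\|\leq\exp(T^{1/3})$ is at most $3\sqrt T$.
\item With noise and any $x_0$, $\sup_t\ex\|x_t\|^q=\infty$ for every $q\geq T^{-1/2}$.
\end{enumerate}
\end{thm}

By part 2, any stationary distribution of the state gives mass at least $1-3/\sqrt T$ to the set $\|x\|>\exp(T^{1/3})$. So the transition at $\pa_*$ is visible in the median of $\|x\|$ and in $\ex\log(1+\|x\|)$. The latter passes from $O(\log n)$ above the threshold to at least $T^{1/3}/2$ below it.

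\begin{cor}\label{cor:moments}
Let $\pa_c(q)$ be the infimum of the arrival probabilities for which some controller keeps $\ex\|x_t\|^q$ bounded, for the random plant with noise and $x_0=0$. For every $q\in(0,2]$, $\pa_c(q)\to\pa_*$ in probability as $n\to\infty$.
\end{cor}

\begin{IEEEproof}
A controller can simulate a worse link by withholding its command at random. So the set of admissible arrival probabilities is an interval with right endpoint $1$. With probability tending to one, it contains any given $\pa>\pa_*$ by Proposition~\ref{pro:example}, and it omits any given $\pa<\pa_*$ by Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remrk}
The constant $H$ may be arbitrarily small. Take the fixed list to be a single pole $a>1$. For that pole alone, the mean absolute value of the state can be kept bounded above $1-1/a$. After enough random modes are added, with as little total instability as one likes, this is impossible at any arrival probability up to $1-1/a^2$.
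\end{remrk}

\begin{remrk}
The condition on $r$ is the limiting form of the mean-square condition for the plant $e^{-r/n}A$. A finite horizon in part 1 is unavoidable: by part 3 of Proposition~\ref{pro:example}, $T$ cannot exceed $\exp(Cn)$. We do not claim that the exponent $1/3$ is optimal.
\end{remrk}

\subsection{Verification of the two conditions}

Let $\rho=e^{r/n}$, and let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus greater than $\rho$. The \emph{reduced plant} is the pair $(A/\rho,\Pi b)$ on the range of $\Pi$. By controllability, its space $\Nul$ consists of the sequences $a$ such that $\hat a$ vanishes, with multiplicity, at the points $\mu=\rho/\lambda$, where $\lambda$ runs over the retained eigenvalues. We call these points \emph{nodes}. From now on, constants may depend on the data of Theorem~\ref{thm:main}, but not on $n$, and $n$ is large.

\begin{lemma}\label{lem:random}
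There are constants $B,\varepsilon,c_0>0$ such that, with probability tending to one, the reduced plant has Mahler measure at most $B$ and satisfies (C1) and (C2) with $\alpha=\varepsilon/n$, $k=\lfloor n^{1/3}\rfloor$, and any $T\leq\lceil\exp(c_0n^{1/3})\rceil$.
\end{lemma}

\begin{IEEEproof}
The Mahler measure is at most $M_0e^{2H}$. Choose $\varepsilon$ so that $r+5\varepsilon<H$ and
\begin{equation}
pM_0^2\exp\bigl(4\,\ex\{(h_1-r)\mathbf 1\{h_1>r+5\varepsilon\}\}\bigr)>1.\label{eq:margin}
\end{equation}
Divide $(0,\pi)$ into $n$ equal cells. We use the modes with $h_i>r+5\varepsilon$ for (C1), and the slower modes with $r+2\varepsilon<h_i<r+3\varepsilon$ for (C2).

\emph{Condition (C1).} The number of pairs of angles $\phi_i$ that share a cell has mean $O(n)$ and variance $O(n)$. So, with probability tending to one, the squares of the cell occupancies sum to at most $Cn$. Then at most $Cn/n_0$ angles lie in cells with more than $n_0$ occupants.

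Keep the nodes of the fixed eigenvalues, and those of the pairs with $h_i>r+5\varepsilon$ whose cell has at most $n_0$ occupants. Let $1/M_1$ be the product of their moduli. Omitting the crowded cells lowers $\log M_1$ by at most $C/n_0$. By \eqref{eq:margin} and the law of large numbers, there are constants $n_0$ and $c_1>0$ such that $p\geq M_1^{-2}+c_1$ with probability tending to one.

With the product taken over the kept nodes, define
\[
\Theta(z)=\prod_\mu\frac{\mu-z}{1-\overline\mu z},\qquad\hat\psi(z)=\frac{1-\Theta(0)\Theta(z)}{1-\Theta(0)^2}.
\]
Both functions have real coefficients, $\Theta(0)^2=M_1^{-2}$, and $\psi_0=1$. Multiplication by $\Theta$ is an isometry of the Hardy space $H^2$. If $a\in\Nul$, then $\hat a=\Theta G$ with $G\in H^2$, and
\[
\langle\Theta G,\,1-\Theta(0)\Theta\rangle=\Theta(0)G(0)-\Theta(0)G(0)=0.
\]
Thus $\psi$ is orthogonal to $\Nul$. Expanding the square gives $\|\psi\|_2^2=(1-M_1^{-2})^{-1}$, so $p_*=M_1^{-2}$.

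It remains to bound the decay of $\psi$. Every kept node has modulus at most $e^{-5\alpha}$, so $\Theta$ is analytic on $|z|\leq e^{4\alpha}$. On the boundary of this disc,
\[
\Bigl|\frac{\mu-z}{1-\overline\mu z}\Bigr|^2=1+\frac{(|z|^2-1)(1-|\mu|^2)}{|1-\overline\mu z|^2}.
\]
For a fixed eigenvalue this is $1+O(1/n)$. For a random one it is at most $1+C/(1+n^2\omega^2)$, where $\omega$ is the angle between $z$ and $\mu$. Each cell contributes at most $n_0$ pairs, so $|\Theta(z)|\leq\exp(Cn_0)$. As $1-M_1^{-2}\geq\pa$, Parseval's identity gives $\sum_j\psi_j^2e^{8\alpha j}\leq C$.

\emph{Condition (C2).} It suffices to treat $T=\lceil\exp(c_0n^{1/3})\rceil$. We first select nodes that are independent from cell to cell. Regard the sample as the start of an infinite one. Its first $n'$ points, where $n'$ is an independent Poisson variable of mean $n/2$, form a Poisson process, and $n'\leq n$ with probability tending to one. Because the density is bounded below, this process can be thinned to one of constant intensity, proportional to $n$, on $(r+2\varepsilon,r+3\varepsilon)\times(0,\pi)$. From every cell that it meets, select one of its points at random.

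The cells are then occupied independently with a constant probability $\pi_0>0$. Each occupied cell supplies a node $\mu=e^{-y+\mathrm{i}\phi}$, where $y$ is uniform on $(2\alpha,3\alpha)$ and $\phi$ is independent and uniform on the cell. Let $Z$ be the set of these nodes.

We claim that, with probability tending to one, every sequence $f$ with at most $8k$ nonzero entries, all in $\{0,\dots,T\}$, satisfies
\begin{equation}
\sum_{\mu\in Z}|\hat f(\mu)|^2\geq\frac{\pi_0n}{4}\,[f]_{3\alpha}^2.\label{eq:sampling}
\end{equation}
For $f\neq0$, put $R_f(\mu)=|\hat f(\mu)|/[f]_y$. Since $[f]_y\geq[f]_{3\alpha}$, it is enough to show that $\sum_ZR_f^2\geq\pi_0n/4$. For a fixed $f$, this is a sum over the cells of independent variables in $[0,8k]$, and its mean is $\pi_0n$. By Chernoff's inequality, it is less than $\pi_0n/2$ with probability at most $\exp(-\pi_0n/(64k))$.

To cover all $f$, normalize $\max_j|f_j|=1$, so that $[f]_y\geq e^{-T}$. Form $f'$ by deleting the entries of modulus less than $e^{-T}/n$ and rounding the others toward zero to signed powers of $1+1/n$. Then $[f-f']_y\leq(1+\sqrt{8k})[f]_y/n$, and therefore $|R_f-R_{f'}|\leq Ck/n=o(1)$ uniformly. The number of possible $f'$ is at most $(CnT^2)^{8k}\leq T^{24k}$. If $c_0$ is small, then $T^{24k}\exp(-\pi_0n/(64k))\to0$. A union bound and the triangle inequality in $\ell^2(Z)$ prove~\eqref{eq:sampling}.

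In the other direction, every $g\in\ell^2$ satisfies
\begin{equation}
\sum_{\mu\in Z}|\hat g(\mu)|^2\leq Cn\,[g]_\alpha^2.\label{eq:bessel}
\end{equation}
Indeed, $|\hat g(\mu)|^2$ is at most the average of $|\hat g|^2$ over the disc of radius $\alpha/4$ around $\mu$. These discs have bounded overlap, because each cell supplies at most one. They lie in the annulus $e^{-4\alpha}\leq|z|\leq e^{-\alpha}$, over which the integral of $|\hat g|^2$ is at most $C\alpha[g]_\alpha^2$.

Finally, let $a\in\Nul$ and let $S$ be as in (C2). Let $f$ be the restriction of $a$ to $S$, and let $g=a-f$. Then $\hat f=-\hat g$ on $Z$. By \eqref{eq:sampling} and \eqref{eq:bessel}, $[a]_{3\alpha}^2=[f]_{3\alpha}^2+[g]_{3\alpha}^2\leq C[g]_\alpha^2$, which is (C2).
\end{IEEEproof}

\subsection{Divergence below the threshold}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a plant as in Lemma~\ref{lem:random}. Choose the constant in $T$ to be at most $c_0$, and so small that the bound of Proposition~\ref{pro:converse} is at most $1/T$.

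For a state $x$ of the original plant, write $|x|_\rho$ and $\delta(x)$ for the norm and the level of $\Pi x$ in the reduced plant. If $La=x$, then the sequence $(\rho^{-j-1}a_j)$ represents $\Pi x$ in the reduced plant. Hence $\delta(x)\leq|x|_\rho\leq\|x\|$. Lemma~\ref{lem:level} gives
\begin{equation}
\max\{\delta(x),\delta(x+ub)\}\geq|u|/n.\label{eq:kick}
\end{equation}
Without noise, $\rho^{-t}\Pi x_t$ is a trajectory of the reduced plant with commands $\rho^{-t-1}u_t$. So, if $\delta(x_0)>0$ and $|x_0|_\rho\leq e^T\delta(x_0)$, Proposition~\ref{pro:converse} gives
\begin{equation}
\pr\bigl(|x_t|_\rho>\rho^t\delta(x_0)\text{ for all }t\leq T\bigr)\geq1-1/T.\label{eq:growth}
\end{equation}

1) We have $\delta(0)=0$, so $\delta(b)\geq1/n$ by \eqref{eq:kick}. Also $\|b\|\leq M\leq C$. Apply~\eqref{eq:growth}.

\smallskip
For the other two parts we remove the noise. Let
\[
z_t=\sum_{j\geq0}w_{t+j}A^{-j-1}b,\qquad\tilde x_t=x_t+z_t.
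\]
Each $z_t$ is Gaussian with covariance $Y=I$, and $Az_t=bw_t+z_{t+1}$. Hence $\tilde x_{t+1}=A\tilde x_t+b\gamma_tu_t$. Given the whole noise sequence and the seed, $u_t$ is a function of the past arrivals. So \eqref{eq:growth} applies conditionally to $\tilde x$, started at any time.

2) Call a time $t$ \emph{low} if $\|x_t\|\leq\exp(T^{1/3})$. Condition on the history up to a low time $t$, and write
\[
\tilde x_{t+1}=y+vb,\qquad y=Ax_t+z_{t+1},\qquad v=\gamma_tu_t+w_t.
\]
The variable $w_t$ is independent of $(y,\gamma_tu_t)$. By \eqref{eq:kick}, the values of $w_t$ for which $\delta(\tilde x_{t+1})<1/n$ lie in an interval of length one. Thus $\delta(\tilde x_{t+1})\geq1/n$ with probability at least $3/5$. By Markov's inequality, $\|z_{t+1+j}\|\leq T$ for all $0\leq j\leq T$ with probability $1-o(1)$.

Suppose that both events occur. By \eqref{eq:kick} again, $|v|\leq n(\|y\|+\delta(\tilde x_{t+1}))$, and so
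\[
\|\tilde x_{t+1}\|\leq(1+Mn)\|y\|+Mn\,\delta(\tilde x_{t+1})\leq e^T\delta(\tilde x_{t+1}).
\]
We may therefore apply \eqref{eq:growth}. In total, with conditional probability at least $1/2$,
\[
\|x_{t+1+j}\|\geq\rho^j/n-T>\exp(T^{1/3})\qquad\text{for all }j\text{ with }\sqrt T\leq j\leq T.
\]

Now fix an interval of $T$ steps. Let $\tau_1$ be its first low time, and let $\tau_{i+1}$ be its first low time that is at least $\tau_i+1+\sqrt T$. Given that $\tau_i$ exists, $\tau_{i+1}$ exists with probability at most $1/2$. The expected number of these times is thus at most $2$. Each accounts for at most $\sqrt T+2$ low times, and the claim follows.

3) Let $\Gamma=\rho^T/(2n^2)$ and $\kappa=\min\{p,\pa\}/2$. We claim that, from any state with $|\tilde x|_\rho>0$, the value of $|\tilde x|_\rho$ is multiplied by at least $\Gamma$ at some time within $2T$ steps, with probability at least $\kappa$.

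By homogeneity, start at time $0$ with $|\tilde x_0|_\rho=1$. We have $\tilde x_0=A^{-T}\tilde x_T-\sum_{t<T}\gamma_tu_tA^{-t-1}b$. The definition of the norm and \eqref{eq:normal}, both applied to the reduced plant, give
\[
1\leq\rho^{-T}|\tilde x_T|_\rho+(\rho^2-1)^{-1/2}\max_{t<T}|u_t|\leq\rho^{-T}|\tilde x_T|_\rho+n\max_{t<T}|u_t|.
\]
If all these commands are smaller than $1/(2n)$ in modulus, then $|\tilde x_T|_\rho\geq\Gamma$. Otherwise, consider the first command that is not. By \eqref{eq:kick}, one of the two possible next states has level at least $1/(2n^2)$, and it occurs with probability at least $2\kappa$. Either that state already has $|\cdot|_\rho\geq\Gamma$, or it satisfies the hypothesis of \eqref{eq:growth}. In the second case $|\tilde x|_\rho$ exceeds $\Gamma$ after $T$ more steps with probability at least $1/2$. This proves the claim.

Apply the claim $j$ times, at successive stopping times. This gives
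\[
\sum_{t\leq2jT}\ex\|\tilde x_t\|^q\geq(\kappa\Gamma^q)^j\,\ex|\tilde x_0|_\rho^q.
\]
The last factor is positive, because $z_0$ has a density. If $q\geq T^{-1/2}$, then $q\log\Gamma\geq r\sqrt T/n-o(1)$, so $\kappa\Gamma^q>1$. Hence $\ex\|\tilde x_t\|^q$ is unbounded. Since $\ex\|z_t\|^q$ is finite and constant, $\ex\|x_t\|^q$ is unbounded too.
\end{IEEEproof}

\subsection{Filters with a constant gain}

Consider the dual system $\xi_{t+1}=A^*\xi_t+\omega_t$, where $\omega_t$ is white Gaussian noise with covariance $Q>0$. The observation $y_t$ equals $b^*\xi_t$ plus independent standard Gaussian noise, and it is available when $\gamma_t=1$. A predictor with constant gain $K$ is
\[
\hat\xi_{t+1}=A^*\hat\xi_t-\gamma_tK^*(y_t-b^*\hat\xi_t).
\]
Given the arrivals, its error covariance evolves by
\begin{equation}
P\mapsto(A+\gamma_tbK)^*P(A+\gamma_tbK)+Q+\gamma_tK^*K.\label{eq:ifs}
\end{equation}
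Let $v_K\in(0,\infty]$ be the stationary value of the output error variance $b^*Pb$, obtained by starting \eqref{eq:ifs} from zero in the remote past.

\begin{cor}\label{cor:filter}
In the setting of Theorem~\ref{thm:main}, with probability tending to one over the plant, every $K$ and every $Q>0$ satisfy
\[
\pr\bigl(v_K\geq e^{\sqrt T}\bigr)\geq1-1/T,\qquad\ex\{v_K^{-1}\}\leq T^{-1/2}.
\]
On the other hand, if $pM^2<1$ and $Q\leq I$, then some $K$ gives $\ex v_K\leq\sigma(d+1/\pa)$.
\end{cor}

\begin{IEEEproof}
Number the arrivals backward in time and iterate \eqref{eq:ifs}. This gives
\[
v_K=\sum_{t\geq0}\bigl(x_t^*Qx_t+(\gamma_tKx_t)^2\bigr),
\]
where $x_t$ is the trajectory of \eqref{eq:plant} without noise, with $x_0=b$ and $u_t=Kx_t$. If the sum is finite, then $x_t\to0$, so the inputs applied from time $t$ on have energy at least $\|x_t\|^2$. In all cases, therefore, $v_K\geq\sup_t\|x_t\|^2\geq M^2-1$. The first two bounds follow from part 1 of Theorem~\ref{thm:main} and from $M\to M(0)>1$.

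For the last bound, take the gain in part 1 of Proposition~\ref{pro:example}. The matrix $\sum_t\ex\{x_tx_t^*\}$ is the limiting second moment of the system with noise started from rest, so it is at most $\sigma I$. Moreover, $\pa KK^*\leq1/\pa$.
\end{IEEEproof}

For a scalar variance, the four averages studied in~\cite{censi} are the arithmetic mean, the squared mean of the square root, the geometric mean (which is the Riemannian mean for the Fisher metric), and the harmonic mean. They are listed here in decreasing order. Applied to $v_K$ with $0<Q\leq I$, all four can be made $O(n)$ above $\pa_*$, and all four are at least $\sqrt T$ below it.

The optimal filter behaves differently. If the fixed list is empty, then almost surely no ratio of two distinct eigenvalues is a root of unity. By~\cite{park}, the mean-square critical probability of the Kalman filter is then $1-\max|\lambda|^{-2}\leq2H/n$. For these plants, the constant-gain restriction is what produces the transition at $\pa_*$.

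\section{Conclusions}

A mean-square threshold need not describe typical trajectories, as the scalar example of~\cite{censi} and the circular register show. For the random plants considered here it does. Their modes prevent an input from being cancelled by a few others, so each loss has to be repaired by many small commands, which are themselves subject to loss. These fluctuations add in quadrature, and the balance that results is the mean-square balance, whichever average of order at most two is used to judge the outcome.

The proof is restricted to one input, to independent losses, and to random modes with growth rates of order $1/n$ whose frequencies cover the whole circle. It remains open whether frequencies confined to an arc suffice, and whether the divergence lasts for $\exp(cn)$ steps, which would match the upper bound of Proposition~\ref{pro:example}.

\end{document}
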